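# Symplecticity and the Worst-Case Cost Error of Runge–Kutta Approximations in Control Constrained Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error in the optimal cost for discretizations of nonlinear control problems with a compact control set, no state or terminal constraints, and data whose state derivatives are Lipschitz continuous. No coercivity, convexity, or regularity of an optimal control is assumed. For consistent schemes in which every discrete control has positive total weight, the worst-case error is bounded above and below, up to quadratic terms, by multiples of the defect of the scheme in the single identity $2\int x\dot x=x^2$. It follows that such a Runge–Kutta scheme, on uniform meshes, is second order on the whole class exactly when it becomes symplectic after stages sharing a control are merged. Otherwise it is first order. For collocation with $N$ steps and $s$ independent controls per step, the worst-case error has exact order $1/(N^2s)$ at the Gauss points and $1/(Ns)$ at the Radau points, uniformly in $N$ and $s$ once $N^2s$ is large.

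**Key words.** optimal control, Runge–Kutta scheme, symplectic scheme, collocation, singular control, rate of convergence

**AMS subject classifications.** 49M25, 65L06, 65L70

## 1. Introduction

Upper and lower bounds are obtained for the error in the optimal cost when a nonlinear problem with a compact control set is discretized by a Runge–Kutta or collocation scheme. The data have Lipschitz continuous state derivatives, and the state is unconstrained. Nothing is assumed about an optimal control: it may be discontinuous, singular, or chattering, and it need not exist.

In this generality, first order appears to be the most one can ask of a scheme with several independent controls per step. When these controls are far apart, a step of length $h$ differs from the exact flow by a term of order $h^2$, and the optimizer may repeat the most profitable such term in all $1/h$ steps. We show that for schemes with positive weights this does happen, unless the scheme is symplectic in a suitable sense. For the symplectic schemes, the error is $O(h^2)$ for every problem in the class, even though their local errors can still be of order $h^2$.

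The starting point is the work of Dontchev, Hager, and Veliov [5]. They identify certain stage controls with each other, and they give conditions on the coefficients under which the discrete solution is second-order accurate, provided that a coercivity condition holds and the derivative of the optimal control has bounded variation. The following problem shows what can happen without coercivity:

$$
\text{minimize}\ \int_0^1 x(t)^2+2x(t)u(t)\,dt\quad\text{subject to}\quad \dot x=u,\quad |u(t)|\le1,\quad x(0)=0. \tag{1}
$$

The cost equals $\int_0^1x^2\,dt+x(1)^2$, so the unique solution is $u=0$ and the optimal cost is zero. Heun's scheme with two controls per step satisfies all the coefficient conditions of [5]. With $h=1/N$ it gives

$$
\begin{aligned}
&\text{minimize}\ \ \frac h2\sum_{k=0}^{N-1}\left(x_k^2+2x_ku_{k1}+y_k^2+2y_ku_{k2}\right)\\
&\text{subject to}\ \ y_k=x_k+hu_{k1},\quad x_{k+1}=x_k+\tfrac h2(u_{k1}+u_{k2}),\quad |u_{ki}|\le1,\quad x_0=0.
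\end{aligned}\tag{2}
$$

The choice $u_{k1}=1$, $u_{k2}=-1$ has cost $-h+h^2/2$, so one order is lost. The reason is that the scheme violates the identity

$$
2\int_0^t x\dot x\,d\tau=x(t)^2\qquad(x(0)=0) \tag{3}
$$

when $\dot x$ oscillates.

Our main theorem says that (3) is the only test a scheme has to pass. Let $\Delta$ be the largest defect of the scheme in (3) subject to $|\dot x|\le1$. Under a mild consistency condition and on fine meshes, the worst error over all problems with given bounds on the data and a given number $n\ge4$ of states lies between multiples of $\Delta+h^2$ and $\Delta+\eta^2$. Here $h$ is the largest weight of a control, and $\eta$ is an explicit measure of the width of the scheme, comparable to $h$ for any fixed method.

The two bounds have the same order for each scheme in the following table, where $N$ is the number of equal steps.

| Scheme | Worst-case cost error |
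|---|---|
| Symplectic after merging the stages that share a control | $N^{-2}$ |
| Any other Runge–Kutta scheme with positive merged weights summing to one | $N^{-1}$ |
| Trapezoidal rule, one control per node | $N^{-2}$ |
| Hermite–Simpson rule, one control per node and per midpoint | $N^{-1}$ |
| Gauss collocation, $s$ controls per step | $N^{-2}s^{-1}$ |
| Radau collocation, $s$ controls per step | $N^{-1}s^{-1}$ |

The last two lines are uniform in $s$ and include the pseudospectral case $N=1$, $s\to\infty$.

The main difficulty is to show that the discrete problem cannot undercut the continuous one. The leading local error is a bilinear expression in the stage vector fields. Its symmetric part is bounded by $\Delta$. Its skew part consists of Lie brackets, and for a general discrete control these add up to a first-order quantity. We prove that whenever the scheme gains something from these brackets, the continuous system can gain as much, up to $O(\Delta+\eta^2)$, by using the same control values for different lengths of time.

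We briefly recall related work. Schwartz and Polak [17] prove convergence of global solutions for explicit schemes with positive weights. Order conditions for smooth coercive problems are due to Hager [9] and to Bonnans and Laurent-Varin [3]. Rates for Gauss and Radau collocation, again under coercivity and regularity of the solution, appear in [10], [11]. Spurious solutions that exploit integration errors are discussed in [13].

Without regularity of the optimal control, Veliov obtained second-order estimates for the cost for linear dynamics [19] and for control-affine systems under commutativity conditions on the controlled vector fields [20]; see also [21]. Krastanov and Veliov [14] construct a special second-order scheme for two noncommuting fields, and Grüne and Kloeden [8] build schemes from iterated integrals of the control. In contrast, we take the standard schemes as they are and determine their order.

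The relations $b_ia_{ij}+b_ja_{ji}=b_ib_j$ are the classical conditions for preserving quadratic invariants [4] and for symplecticity [15]. Symplecticity is already known to enter optimal control because a scheme and its discrete adjoint form a symplectic pair [3], [16]. That fact holds for every scheme with nonzero weights. Here the condition is imposed on the state scheme itself, and it separates the first-order schemes from the second-order ones.

Section 2 states the main theorem and two corollaries. Section 3 contains two abstract results. Sections 4–7 compare discrete and continuous trajectories, and section 8 proves the theorem. Particular schemes are treated in section 9. Section 10 deals with the continuous-time control defined by a discrete solution and with reachable sets.

## 2. The problem and its discretization

The control problem is

$$
\text{minimize}\ C(x(1))\quad\text{subject to}\quad \dot x(t)=f(x(t),u(t)),\quad u(t)\in U\ \text{ a.e.},\quad x(0)=a, \tag{4}
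$$

where $x(t)\in\mathbf R^n$, $u$ is measurable, and $U\subset\mathbf R^m$ is nonempty and compact. The trajectory of $u$ is $x^u$, and the infimum in (4) is $V$. We use Euclidean norms for vectors and Frobenius norms for matrices. The gradient $\nabla C$ is a row vector.

**Smoothness.** The function $f$ is continuous, $f(\cdot,u)$ and $C$ are differentiable, and there is a constant $L$ such that for all $x\in\mathbf R^n$ and $u\in U$,

$$
|a|,\quad |f(0,u)|,\quad |\nabla_xf(x,u)|,\quad |\nabla C(0)|\ \le\ L .
$$

Moreover, $\nabla_xf(\cdot,u)$ and $\nabla C$ are Lipschitz continuous with constant $L$.

Integral costs and time dependence are covered when the usual augmented system satisfies this condition. By Lemma 4.2 below, the discrete states stay near admissible trajectories, so the data may be modified away from those trajectories to obtain global bounds.

To treat all schemes at once, we write a discretization of the whole interval $[0,1]$ as a single Runge–Kutta step with $S$ stages. Following the idea of [5], the stages are divided into classes $\mathcal N_1,\dots,\mathcal N_K$, and the stages of one class share a control. Let $k(i)$ be the class of stage $i$. For $\mathbf u=(\mathbf u_1,\dots,\mathbf u_K)\in U^K$, the scheme is

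$$
\mathbf y_i=a+\sum_{j=1}^Sa_{ij}f(\mathbf y_j,\mathbf u_{k(j)}),\quad 1\le i\le S,\qquad \mathbf z(\mathbf u)=a+\sum_{i=1}^Sb_if(\mathbf y_i,\mathbf u_{k(i)}), \tag{5}
$$

and the discrete optimal cost is

$$
V^h=\min\{C(\mathbf z(\mathbf u)):\mathbf u\in U^K\}. \tag{6}
$$

For example, $N$ steps of an $s$-stage method have this form with $S=Ns$. The diagonal blocks of $(a_{ij})$ are the Butcher matrix divided by $N$, the entries below these blocks are the corresponding weights $b_j$, and the entries above them vanish.

Define

$$
h_k=\sum_{i\in\mathcal N_k}b_i,\qquad h=\max_kh_k,\qquad t_0=0,\qquad t_k=h_1+\dots+h_k,\qquad c_i=\sum_ja_{ij}.
$$

**Consistency.** Each $h_k$ is positive, $t_K=1$, and for a constant $\Lambda\ge1$,

$$
\sum_{i\in\mathcal N_k}|b_i|\le\Lambda h_k\quad\text{for all }k,\qquad |c_i-t_{k(i)}|\le\Lambda h\quad\text{for all }i. \tag{7}
$$

Positivity of $h_k$ is condition (20c) of [5]. Individual weights $b_i$ may be zero or negative.

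Two numbers are attached to the scheme. The first measures its distance from the midpoint rule on the cells $I_k=[t_{k-1},t_k)$. Let $\theta_{kl}$ be $1$, $\frac12$, or $0$ according as $l<k$, $l=k$, or $l>k$, and put

$$
e_{ij}=a_{ij}-\theta_{k(i)k(j)}b_j,\qquad d_{kl}=\sum_{i\in\mathcal N_k}\sum_{j\in\mathcal N_l}b_ie_{ij}. \tag{8}
$$

The *width* of the scheme is

$$
\eta=\max\Big\{h,\ \ \max_i\sum_j|e_{ij}|,\ \ \max_l\frac1{h_l}\sum_k|d_{kl}|\Big\}. \tag{9}
$$

The second number is the *defect* in the identity (3):

$$
\Delta=\max_{\substack{1\le q\le K\\ w\in[-1,1]^K}}|\delta_q(w)|,\qquad
\delta_q(w)=2\sum_{i:\,k(i)\le q}b_iw_{k(i)}\sum_ja_{ij}w_{k(j)}-\Big(\sum_{k\le q}h_kw_k\Big)^2. \tag{10}
$$

Unless stated otherwise, $c$ and the constants in $O(\cdot)$ depend only on $n$, $L$, and $\Lambda$.

**Theorem 2.1.** *There are positive constants $\eta_0$, $\underline c$, and $\overline c$, depending only on $n$, $L$, and $\Lambda$, such that the following holds for every scheme that satisfies the consistency condition and has $\eta\le\eta_0$.*

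(a) *For every problem satisfying the smoothness condition, (5) has a unique solution for each $\mathbf u\in U^K$, the minimum in (6) is attained, and*

$$
|V^h-V|\le\overline c\,(\Delta+\eta^2). \tag{11}
$$

(b) *If $n\ge4$ and $L\ge10$, there is a problem satisfying the smoothness condition, with $f$ affine in $u$ and $U$ a tetrahedron, for which*

$$
|V^h-V|\ge\underline c\,(\Delta+h^2). \tag{12}
$$

Fix $n\ge4$ and $L\ge10$, and let $\mathcal E$ be the supremum of $|V^h-V|$ over all problems satisfying the smoothness condition. We write $A\asymp B$ when $A/B$ lies between two positive constants.

**Corollary 2.2.** *Consider $N$ equal steps of a fixed Runge–Kutta method with Butcher coefficients $a_{ij}$, $b_i$. Suppose that the stages of each step are divided into classes $\mathcal N_k$ sharing a control, and that the sums $\sum_{i\in\mathcal N_k}b_i$ are positive and add up to one. Put*

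$$
M_{kl}=\sum_{i\in\mathcal N_k}\sum_{j\in\mathcal N_l}(b_ia_{ij}+b_ja_{ji}-b_ib_j). \tag{13}
$$

*For large $N$, we have $\mathcal E\asymp N^{-2}$ if $M=0$, and $\mathcal E\asymp N^{-1}$ if $M\ne0$. The constants depend on $n$, $L$, and the method.*

**Corollary 2.3.** *Consider $N$ equal steps of $s$-point collocation, with an independent control at every collocation point of every step. If $N^2s$ is sufficiently large, then*

$$
\mathcal E\asymp\frac1{N^2s}\ \text{ for the Gauss points},\qquad \mathcal E\asymp\frac1{Ns}\ \text{ for the left or right Radau points}.
$$

*The threshold and the constants depend only on $n$ and $L$.*

*Remark* 2.4. Conditions (20a) and (20b) of [5] imply that the rows of $M$ sum to zero. Corollary 2.2 shows that without coercivity the whole matrix must vanish. Note also that our results concern global optimal costs in the worst case. They make no assertion about pointwise convergence of controls, and a particular problem may converge faster.

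## 3. Abstract setting

Let $\Omega$ be a skew-symmetric $\nu\times\nu$ matrix such that $\omega(X,X')=X^{\mathsf T}\Omega X'$ satisfies $|\omega(X,X')|\le|X||X'|$. The *area* of a Lipschitz path $W:[0,1]\to\mathbf R^\nu$ is

$$
\mathcal A(W)=\int_0^1\omega(\dot W,W)\,dt .
$$

For paths starting at the origin, integration by parts gives

$$
\mathcal A(W+Z)=\mathcal A(W)+\mathcal A(Z)+2\int_0^1\omega(\dot Z,W)\,dt+\omega(W(1),Z(1)). \tag{14}
$$

In particular, if $W=O(\rho)$ and $\dot Z=O(\rho)$ uniformly, then $\mathcal A(W+Z)=\mathcal A(W)+O(\rho^2)$.

The following proposition is the key to the paper. It concerns paths that may move only along a prescribed direction $X(t)$. Either such a path can collect a large negative area within a small ball, or $\Omega$ acts on $X(t)$ almost like a symmetric matrix of controlled variation. The matrix $P$ is a quantitative substitute for the Jacobi curve in the theory of second variations; see [1], where variations of time are also used. No optimality is assumed here.

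**Proposition 3.1.** *Let $X:[0,1]\to\mathbf R^\nu$ be bounded and Borel, and let $\rho>0$. There exist a number $G\ge0$, a step function $\phi$ with $|\phi|\le\frac14$, and a symmetric matrix function $P$ with $P(1)=0$, such that $W(t)=\int_0^t\phi X\,d\tau$ and $r(t)=|(\Omega-P(t))X(t)|$ satisfy*

$$
|W(t)|\le2\rho,\qquad\mathcal A(W)\le-G+2\rho^2, \tag{15}
$$

$$
\operatorname{Var}P\le cG/\rho^2,\qquad\int_0^1r\,dt\le cG/\rho. \tag{16}
$$

*Here $\operatorname{Var}$ is the total variation on $[0,1]$, and $c$ depends only on $\nu$.*

*Proof.* Let $B$ be the open ball of radius $\rho$ about the origin. For $w\in B$, define

$$
\Phi(t,w)=\inf\int_t^1\omega(\dot W,W)\,d\tau .
$$

The infimum is over the paths with $W(t)=w$ and $\dot W=\phi X$ that remain in $B$, where $\phi$ is a step function with $|\phi|\le\frac14$.

The function $\Phi$ is bounded, and $\Phi(1,\cdot)=0$. It is nondecreasing in $t$, because a path may begin by standing still. It is upper semicontinuous in $w$, because a function $\phi$ that is admissible for $w$ is admissible for all nearby points.

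Put $G=-\inf_B\Phi(0,\cdot)$, and choose a path in $B$ with area at most $-G+\rho^2$. Translating this path to start at the origin changes its area by $-\omega(W(1),W(0))$. This gives (15).

Choose a smooth function $\chi$ supported in $|w|\le\rho/2$, with $\int\chi\,dw=1$, $|\nabla\chi|\le c\rho^{-\nu-1}$, and $|\nabla^2\chi|\le c\rho^{-\nu-2}$. Set

$$
P(t)=\int_B\Phi(t,w)\nabla^2\chi(w)\,dw,\qquad\bar\Phi(t)=\rho^{-\nu}\int_B\Phi(t,w)\,dw .
$$

Then $\bar\Phi$ is nondecreasing and $\bar\Phi(1)-\bar\Phi(0)\le cG$. Since $\Phi$ is monotone in $t$,

$$
|P(t')-P(t)|\le c\rho^{-2}(\bar\Phi(t')-\bar\Phi(t))\qquad\text{for }t<t'.
$$

This proves the first inequality in (16).

Now let $t<1$ be a Lebesgue point of $X$ at which $\bar\Phi$ is differentiable. For small $\delta>0$, put

$$
e=\tfrac14\int_t^{t+\delta}X\,d\tau,\qquad D=\Phi(t+\delta,\cdot)-\Phi(t,\cdot)\ge0 .
$$

Let $|w|\le\rho/2$. On $[t,t+\delta]$, the choice $\phi=\frac14$ leads from $w$ to $w+e$ with area $\omega(e,w)+o(\delta)$. The choice $\phi=-\frac14$ leads from $w+e$ to $w$ with area $-\omega(e,w)+o(\delta)$. Therefore, uniformly in $w$,

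$$
-D(w+e)-o(\delta)\ \le\ \Phi(t,w+e)-\Phi(t,w)+\omega(e,w)\ \le\ D(w)+o(\delta). \tag{17}
$$

Multiply the middle expression by the column vector $\nabla\chi(w)$ and integrate. The result is

$$
\int_B\Phi(t,w)\big(\nabla\chi(w-e)-\nabla\chi(w)\big)\,dw-\Omega^{\mathsf T}e=(\Omega-P(t))e+o(\delta).
$$

By (17), its norm is at most $c\rho^{-1}(\bar\Phi(t+\delta)-\bar\Phi(t))+o(\delta)$. Dividing by $\delta$ and letting $\delta\to0$ gives $r(t)\le c\rho^{-1}\bar\Phi'(t)$. Integration over $t$ completes the proof. ∎

Since $\Omega$ is skew and $P$ is symmetric, we have for all $\tau$ and $t$

$$
\left|2\omega(X(\tau),X(t))-X(\tau)^{\mathsf T}\big(P(t)-P(\tau)\big)X(t)\right|\le\big(r(\tau)+r(t)\big)\sup|X|. \tag{18}
$$

The second abstract result is the vector balancing argument of Bárány and Grinberg [2], with a cost carried along.

**Proposition 3.2.** *For $1\le k\le K$, let $\mu_k$ be a probability measure on a set $J_k$. Let $F_k:J_k\to\mathbf R^\nu$ and $g_k:J_k\to\mathbf R$ be bounded and measurable, with $|F_k|\le\beta$ and $\int F_k\,d\mu_k=0$. Then there are points $\tau_k\in J_k$ such that*

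$$
\Big|\sum_{k\le q}F_k(\tau_k)\Big|\le2\nu\beta\quad\text{for all }q,\qquad\sum_kg_k(\tau_k)\le\sum_k\int g_k\,d\mu_k .
$$

*Proof.* The mean of $(F_k,g_k)$ lies in the convex hull of its range, so we may assume that each $\mu_k$ has finite support. Call a measure *undecided* if its support has more than one point.

For $q=1,2,\dots,K$ in turn, we modify the undecided measures among $\mu_1,\dots,\mu_q$ until at most $\nu$ of them remain. We do this while keeping $\sum_{k\le q}\int F_k\,d\mu_k=0$ and without increasing $\sum_k\int g_k\,d\mu_k$.

Suppose that $\nu+1$ of these measures are undecided. Their weights can then be varied, within their supports, in at least $\nu+1$ independent directions. Hence there is a line along which the vector sum is constant. Move along this line, in a direction in which the cost does not increase, until some weight vanishes. After finitely many such moves, one of the measures is decided.

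At the end, replace each undecided measure by a point of its support where $g_k$ is least. For each $q$, at most $\nu$ of the first $q$ measures have changed since stage $q$. This gives the bound on the partial sums. ∎

## 4. Analysis of the residual

From now on the smoothness and consistency conditions are in force, and

$$
\epsilon=(\Delta+\eta^2)^{1/2},\qquad\text{so that}\quad h\le\eta\le\epsilon .
$$

The midpoint coefficients $\theta_{kl}$ satisfy (3) exactly. Therefore (8) and (10) give

$$
\delta_q(w)=2\sum_{k\le q}\sum_{l=1}^Kd_{kl}w_kw_l. \tag{19}
$$

**Lemma 4.1.** *For all $k$, all $q$, and all $v,w\in[-1,1]^K$,*

$$
\sum_l(|d_{kl}|+|d_{lk}|)\le(\Lambda+1)\eta h_k, \tag{20}
$$

$$
\Big|\sum_{k,l}d_{kl}(v_kw_l+w_kv_l)\Big|\le2\Delta, \tag{21}
$$

$$
\Big|\sum_{k\le q<l}d_{kl}v_kw_l\Big|+\Big|\sum_{k\le q<l}d_{lk}v_kw_l\Big|\le6\Delta. \tag{22}
$$

*In particular, $\Delta\le c\eta$.*

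*Proof.* The bound (20) follows from (7)–(9), and with (19) it gives $\Delta\le c\eta$. By polarization,

$$
\sum_{k\le q}\sum_ld_{kl}(v_kw_l+w_kv_l)=\delta_q\Big(\frac{v+w}2\Big)-\delta_q\Big(\frac{v-w}2\Big).
$$

The case $q=K$ gives (21). For (22), we may assume that $v_k=0$ for $k>q$ and $w_l=0$ for $l\le q$. The identity then bounds the first sum in (22) by $2\Delta$, and (21) bounds the second by $4\Delta$. ∎

A *step control* is a $U$-valued function that is constant on each of finitely many intervals partitioning $[0,1]$. We identify $\mathbf u\in U^K$ with the step control equal to $\mathbf u_k$ on $I_k$.

For a step control $u$, let $\Psi^u$ be the matrix solution of

$$
\dot\Psi=-\Psi\nabla_xf(x^u,u),\qquad\Psi(1)=I .
$$

For $v\in U$, put

$$
X^u(t,v)=\big(1,\ f(x^u(t),v),\ \Psi^u(t)\nabla_xf(x^u(t),v)\big)\in\mathbf R\times\mathbf R^n\times\mathbf R^{n\times n}=\mathbf R^\nu ,
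$$

where $\nu=1+n+n^2$. By Gronwall's inequality, $x^u$, $\Psi^u$, $(\Psi^u)^{-1}$, and $X^u(\cdot,v)$ are bounded by $c$ and Lipschitz continuous with constant $c$. For $X=(\alpha_0,\alpha,\Gamma)$ and $X'=(\alpha_0',\alpha',\Gamma')$ in $\mathbf R^\nu$, define the bilinear product

$$
X*X'=\Gamma\alpha'\in\mathbf R^n .
$$

**Lemma 4.2.** *If $\eta_0$ is small enough and $\eta\le\eta_0$, then (5) has a unique solution, which depends continuously on $\mathbf u$. Moreover, $\mathbf y_i=x^{\mathbf u}(t_{k(i)})+O(\eta)$ and*

$$
\mathbf z(\mathbf u)=x^{\mathbf u}(1)+\sum_{k,l}d_{kl}\,X^{\mathbf u}(t_k,\mathbf u_k)*X^{\mathbf u}(t_l,\mathbf u_l)+O(\eta^2). \tag{23}
$$

*In particular, $\mathbf z(\mathbf u)=x^{\mathbf u}(1)+O(\eta)$.*

*Proof.* Use the norm $\max_ie^{-\lambda t_{k(i)}}|\mathbf y_i|$ with $\lambda=4L\Lambda$. We have $|a_{ij}|\le\theta_{k(i)k(j)}|b_j|+|e_{ij}|$ and $\sum_{l\le k}h_le^{\lambda t_l}\le e^{\lambda h}e^{\lambda t_k}/\lambda$. Hence the right side of the stage equations has Lipschitz constant at most

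$$
L\left(\Lambda e^{\lambda h}/\lambda+\eta e^\lambda\right),
$$

which is at most $\frac12$ for small $\eta_0$. This gives existence, uniqueness, and continuity.

Write $x=x^{\mathbf u}$, $\Psi=\Psi^{\mathbf u}$, $f_k=f(x(t_k),\mathbf u_k)$, and $A_k=\nabla_xf(x(t_k),\mathbf u_k)$. The values $x(t_{k(i)})$ satisfy the stage equations up to $O(\eta)$. Hence $\mathbf y_i=x(t_{k(i)})+O(\eta)$.

Define

$$
\mathbf z_k=a+\sum_{i:\,k(i)\le k}b_if(\mathbf y_i,\mathbf u_{k(i)}),\qquad\xi_k=\mathbf z_k-x(t_k).
$$

By (7), $\mathbf z_k-\mathbf z_{k-1}=h_kf_k+O(h_k\eta)$, and so $\xi_k=O(\eta)$. For $i\in\mathcal N_k$, definition (8) gives

$$
\begin{aligned}
\mathbf y_i&=\tfrac12(\mathbf z_{k-1}+\mathbf z_k)+\sum_je_{ij}f(\mathbf y_j,\mathbf u_{k(j)})\\
&=x(t_{k-1})+\xi_{k-1}+\tfrac12h_kf_k+\sum_je_{ij}f_{k(j)}+O(\eta^2).
\end{aligned}
$$

Expand $f(\mathbf y_i,\mathbf u_k)$ about $x(t_{k-1})$, multiply by $b_i$, and sum over $\mathcal N_k$. Then subtract the expansion

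$$
x(t_k)-x(t_{k-1})=h_kf(x(t_{k-1}),\mathbf u_k)+\tfrac12h_k^2A_kf_k+O(h_k^3).
$$

We obtain

$$
\xi_k=(I+h_kA_k)\xi_{k-1}+A_k\sum_ld_{kl}f_l+O(h_k\eta^2).
$$

Since $\Psi(t_k)(I+h_kA_k)=\Psi(t_{k-1})+O(h_k^2)$, multiplication by $\Psi(t_k)$ and summation over $k$ yield (23). The last assertion follows from (20). ∎

## 5. Changes of time

Fix a step control $u$. We omit the superscript $u$, and we abbreviate $X(t,u(t))$ to $X(t)$.

A *variation* is a pair $(\phi,v)$, where $v$ is a step control and $\phi$ is a step function with $|\phi|\le\frac12$ and $\int_0^1\phi\,dt=0$. It determines a change of time $T(t)=t+\int_0^t\phi\,d\tau$, a step control $\tilde v=v\circ T^{-1}$, and a path

$$
Y(t)=\int_0^t\Big((1+\phi(\tau))X(\tau,v(\tau))-X(\tau)\Big)d\tau=\big(T(t)-t,\ \alpha(t),\ \Gamma(t)\big). \tag{24}
$$

A step control $w$ is *$\rho$-close* to $u$ if the path of the variation $(0,w)$ satisfies $|Y|\le\rho$ on $[0,1]$. As in Goh's transformation [7], the size of a variation is measured after integration.

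**Lemma 5.1.** *If the path (24) satisfies $|Y|\le\rho$, then $\tilde v$ is $c\rho$-close to $u$, we have $|x^{\tilde v}-x|+|\Psi^{\tilde v}-\Psi|\le c\rho$ on $[0,1]$, and*

$$
x^{\tilde v}(1)=x(1)+\int_0^1(\Psi\dot\alpha+\dot\Gamma\alpha)\,dt+O(\rho^2). \tag{25}
$$

*Proof.* The function $y=x^{\tilde v}\circ T$ solves $\dot y=(1+\phi)f(y,v)$. Hence $y-x=\alpha+\zeta$, where

$$
\zeta(0)=0,\qquad\dot\zeta=(1+\phi)\big(f(y,v)-f(x,v)\big).
$$

Gronwall's inequality gives $|y-x|+|\dot\zeta|\le c\rho$. By a Taylor expansion,

$$
\frac d{dt}\big(\Psi(y-x)\big)=\Psi\dot\alpha+\dot\Gamma(\alpha+\zeta)+O(\rho^2).
$$

Integration by parts shows that $\int_0^1\dot\Gamma\zeta\,dt=O(\rho^2)$, and (25) follows.

The matrix $\Theta=(\Psi^{\tilde v}\circ T)\Psi^{-1}$ satisfies $\Theta(1)=I$ and $\dot\Theta=-\Theta\dot\Gamma\Psi^{-1}+O(\rho)$. Both $\Theta$ and $\Psi^{-1}$ are Lipschitz continuous with constant $c$, so another integration by parts gives $\Theta=I+O(\rho)$. Since $|T(t)-t|\le\rho$, the bounds on $x^{\tilde v}-x$ and $\Psi^{\tilde v}-\Psi$ follow.

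Finally,

$$
\int_0^{T(t)}X(\tau,\tilde v(\tau))\,d\tau=\int_0^t(1+\phi)X(T(\tau),v(\tau))\,d\tau=\int_0^{T(t)}X(\tau)\,d\tau+O(\rho),
$$

which is the asserted closeness. ∎

Now fix a unit row vector $p$, and define

$$
H(t,v)=p\Psi(t)f(x(t),v),\qquad\omega(X,X')=\tfrac12\,p\,(X*X'-X'*X).
$$

This form $\omega$ meets the requirements of section 3. Since $p\,\dot Y*Y=\omega(\dot Y,Y)+\frac12\frac d{dt}(p\,Y*Y)$, the expansion (25) gives

$$
p\big(x^{\tilde v}(1)-x(1)\big)=\int_0^1\big((1+\phi)H(t,v)-H(t,u)\big)dt+\mathcal A(Y)+O(\rho^2). \tag{26}
$$

**Lemma 5.2.** *For each $\rho>0$, let $G$, $P$, and $r$ be given by Proposition 3.1 for the function $X(t)$. There is a step function $\phi$ with $|\phi|\le\frac12$ and $\int_0^1\phi\,dt=0$ such that $W(t)=\int_0^t\phi X\,d\tau$ satisfies*

$$
|W|\le c\rho,\qquad\int_0^1\phi H(t,u)\,dt+\mathcal A(W)\le-G+c\rho^2. \tag{27}
$$

*Moreover, for any points $0\le\tau_1\le\dots\le\tau_K\le1$,*

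$$
\Big|\sum_{k,l}d_{kl}\,p\,X(\tau_k)*X(\tau_l)\Big|\le c\Big(\Delta+\Delta\operatorname{Var}P+\eta\sum_kh_kr(\tau_k)\Big). \tag{28}
$$

*Proof.* Start with the function $\phi$ of Proposition 3.1. The first component of $X$ is $1$, so the mean of $\phi$ has absolute value at most $\min\{\frac14,2\rho\}$. Subtracting this mean changes $\dot W$ by $O(\rho)$. By (14), it changes $\mathcal A(W)$ by $O(\rho^2)$.

Replacing $\phi$ by $-\phi$ does not change the area. We may therefore assume that $\int\phi H(t,u)\,dt\le0$, which proves (27).

The bilinear form $p\,X*X'$ is the sum of $\omega$ and a symmetric form. By (21), applied to pairs of coordinates, the symmetric form contributes $O(\Delta)$ to the sum in (28).

In the remaining sum, (18) and (20) allow us to replace $2\omega(X(\tau_k),X(\tau_l))$ by

$$
X(\tau_k)^{\mathsf T}\big(P(\tau_l)-P(\tau_k)\big)X(\tau_l),
$$

with total error at most $c\eta\sum_kh_kr(\tau_k)$. Now write

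$$
P(\tau_l)-P(\tau_k)=\sum_{q=1}^{K-1}\big(P(\tau_{q+1})-P(\tau_q)\big)\big(\mathbf 1_{k\le q<l}-\mathbf 1_{l\le q<k}\big).
$$

By (22), the term with index $q$ contributes at most $c\Delta|P(\tau_{q+1})-P(\tau_q)|$. Summation over $q$ gives (28). ∎

## 6. From discrete to continuous controls

The gain $G$ in (27) does not carry a small factor. On the other hand, by (16), the multiples of $G$ that arise from (28) become small when $\rho/\epsilon$ is large. This is why the scheme cannot profit from its bracket terms.

**Lemma 6.1.** *Let $\eta\le\eta_0$. For every $\mathbf u\in U^K$ and every unit row vector $p$, there is a step control $w$, $c\epsilon$-close to $\mathbf u$, such that*

$$
p\big(x^w(1)-\mathbf z(\mathbf u)\big)+\big|p\big(x^{\mathbf u}(1)-\mathbf z(\mathbf u)\big)\big|\le c\epsilon^2. \tag{29}
$$

*Proof.* Apply Lemma 5.2 to the step control $\mathbf u$ with some $\rho\ge\epsilon$, and let $w=\mathbf u\circ T^{-1}$. The variation $(\phi,\mathbf u)$ has path $Y=W$. By Lemma 5.1, (26), and (27), the control $w$ is $c\rho$-close to $\mathbf u$ and

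$$
p\big(x^w(1)-x^{\mathbf u}(1)\big)\le-G+c\rho^2 .
$$

Choose $\tau_k\in I_k$ with $h_kr(\tau_k)\le\int_{I_k}r\,dt$. Since $X(t_k,\mathbf u_k)=X(\tau_k)+O(h)$, the relations (23), (20), (28), and (16) give

$$
\big|p\big(x^{\mathbf u}(1)-\mathbf z(\mathbf u)\big)\big|\le c\epsilon^2+c\Big(\frac{\epsilon^2}{\rho^2}+\frac\epsilon\rho\Big)G .
$$

Thus the left side of (29) is at most

$$
c\rho^2-G+c\Big(\frac{\epsilon^2}{\rho^2}+\frac\epsilon\rho\Big)G, \tag{30}
$$

with $c$ independent of $\rho$. Take $\rho$ to be a fixed multiple of $\epsilon$, so large that the total coefficient of $G$ is nonpositive. ∎

## 7. From continuous to discrete controls

In the opposite direction, we first change time and then sample the given control once in each cell. The same gain $G$ must now pay for both the sampling error and the residual of the scheme.

**Lemma 7.1.** *Let $\eta\le\eta_0$. For every step control $u$ and every unit row vector $p$, there is $\mathbf v\in U^K$, $c\epsilon$-close to $u$, such that*

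$$
p\big(\mathbf z(\mathbf v)-x^u(1)\big)\le c\epsilon^2. \tag{31}
$$

*Proof.* Apply Lemma 5.2 with $\rho\ge\epsilon$, and put $J_k=T^{-1}(I_k)$. The length of $J_k$ is at most $2h_k$, and $d\mu_k=(1+\phi)\,dt/h_k$ is a probability measure on $J_k$. Define

$$
F_k(\tau)=h_k\Big(X(\tau)-\int X\,d\mu_k\Big),\qquad\beta=2h\sup|X| .
$$

For the moment, let $\tau_k\in J_k$ be any points satisfying

$$
\Big|\sum_{k\le q}F_k(\tau_k)\Big|\le2\nu\beta\quad\text{for all }q. \tag{32}
$$

Put $\mathbf v_k=u(\tau_k)$, and let $v=\mathbf v_k$ on $J_k$. The variation $(\phi,v)$ has $\tilde v=\mathbf v$.

*Expansion of the endpoint.* Define $Z$ by $Z(0)=0$ and

$$
\dot Z(t)=(1+\phi(t))\big(X(\tau_k)-X(t)\big),\qquad t\in J_k .
$$

The increment of $Z$ over $J_k$ is $F_k(\tau_k)$, so (32) gives $|Z|\le ch$. The path (24) differs from $W+Z$ by a path whose derivative is $O(h)$. Hence $|Y|\le c\rho$, and $\mathbf v$ is $c\rho$-close to $u$. From (26), (14), and (27),

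$$
p\big(x^{\mathbf v}(1)-x(1)\big)\le-G+c\rho^2+\mathcal A(Z)+\sum_k\gamma_k(\tau_k), \tag{33}
$$

where

$$
\gamma_k(\tau)=h_k\int_{J_k}\Big(H(t,u(\tau))-H(t,u(t))+2\omega\big(X(\tau)-X(t),W(t)\big)\Big)d\mu_k(t).
$$

*The area of $Z$.* Let $o_k$ be the oscillation of $P$ on $J_k$, so that $\sum_ko_k\le\operatorname{Var}P$. On $J_k$,

$$
\Omega\dot Z(t)=P(\tau_k)\dot Z(t)+O\big(r(\tau_k)+r(t)+o_k\big).
$$

Insert this in $\mathcal A(Z)=-\int Z^{\mathsf T}\Omega\dot Z\,dt$. The integral of $Z^{\mathsf T}P(\tau_k)\dot Z$ over $J_k$ is the increment of $\frac12Z^{\mathsf T}P(\tau_k)Z$. Summing these increments by parts, and using $Z(0)=0$ and $P(1)=0$, we obtain

$$
|\mathcal A(Z)|\le c\Big(h^2\operatorname{Var}P+h\int_0^1r\,dt+h\sum_kh_kr(\tau_k)\Big). \tag{34}
$$

*The residual of the scheme.* We have $|t_k-\tau_k|\le c\rho$. By Lemma 5.1, it follows that $X^{\mathbf v}(t_k,\mathbf v_k)=X(\tau_k)+O(\rho)$. Therefore (23), (20), and (28) give

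$$
\big|p\big(\mathbf z(\mathbf v)-x^{\mathbf v}(1)\big)\big|\le c\Big(\rho^2+\Delta\operatorname{Var}P+\eta\sum_kh_kr(\tau_k)\Big).
$$

Combining this with (33) and (34), we find that

$$
\begin{aligned}
p\big(\mathbf z(\mathbf v)-x(1)\big)\le{}&-G+c\Big(\rho^2+\epsilon^2\operatorname{Var}P+\epsilon\int_0^1r\,dt\Big)\\
&+\sum_k\big(\gamma_k(\tau_k)+c_*\eta h_kr(\tau_k)\big).
\end{aligned}\tag{35}
$$

The constants $c$ and $c_*$ are the same for all choices of points satisfying (32).

*The mean of $\gamma_k$.* Integrate $\gamma_k$ with respect to $\mu_k$, and interchange the names of the variables in the subtracted terms. This gives

$$
\int\gamma_k\,d\mu_k=h_k\iint\Big(H(t,u(\tau))-H(\tau,u(\tau))+2\omega\big(X(\tau),W(t)-W(\tau)\big)\Big)d\mu_k(t)\,d\mu_k(\tau).
$$

The equations for $x$ and $\Psi$ show that $\partial_tH(t,v)=2\omega(X(t,v),X(t))$ for each fixed $v\in U$. Hence the integrand equals

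$$
2\int_\tau^t(1+\phi(t'))\,\omega(X(\tau),X(t'))\,dt'+O(h_k^2).
$$

By (18),

$$
\Big|\int\gamma_k\,d\mu_k\Big|\le c\Big(h_k^2o_k+h_k\int_{J_k}r\,dt+h_k^3\Big). \tag{36}
$$

*Choice of the points.* Apply Proposition 3.2 with $g_k=\gamma_k+c_*\eta h_kr$. The resulting points satisfy (32). By (36), the last sum in (35) is then at most

$$
c\Big(h^2\operatorname{Var}P+\eta\int_0^1r\,dt+h^2\Big).
$$

In view of (16), the right side of (35) is bounded by an expression of the form (30). The choice of $\rho$ made in Lemma 6.1, with a larger multiple if necessary, completes the proof. ∎

## 8. Proof of Theorem 2.1

*Part* (a). Unique solvability and existence of a discrete minimizer follow from Lemma 4.2 and the compactness of $U$. All continuous and discrete endpoints are bounded by $c$, and

$$
C(z')\le C(z)+\nabla C(z)(z'-z)+\tfrac L2|z'-z|^2. \tag{37}
$$

Let $\mathbf u$ solve (6), and put $z=\mathbf z(\mathbf u)$. Choose a unit vector $p$ with $\nabla C(z)=|\nabla C(z)|\,p$, and take $w$ from Lemma 6.1. By Lemmas 4.2 and 5.1, $|x^w(1)-z|\le c\epsilon$. Hence (29) and (37) give

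$$
V\le C(x^w(1))\le V^h+c\epsilon^2 .
$$

Conversely, let $u$ be a step control. The same argument with $z=x^u(1)$ and Lemma 7.1 gives $V^h\le C(x^u(1))+c\epsilon^2$. Every admissible control is an almost everywhere limit of step controls, and the corresponding trajectories converge uniformly. Thus $V^h\le V+c\epsilon^2$, which proves (11).

*Part* (b). Reduce $\eta_0$ so that $\Lambda^2\eta_0\le1$. For $|\sigma|\le3$ and $\lambda\in\{-1,0,1\}$, consider the problem

$$
\begin{aligned}
&\text{minimize}\ \ x_4(1)-\lambda x_3(1)^2+\sigma^2\\
&\text{subject to}\ \ \dot x_1=1,\quad\dot x_2=u_2+u_3,\quad\dot x_3=u_2,\quad\dot x_4=2(x_1-\sigma)u_1+2\lambda x_2u_2,\\
&\hphantom{\text{subject to}\ \ }|u_2|\le u_1,\quad|u_3|\le1-u_1,\quad x(0)=0 .
\end{aligned}\tag{38}
$$

It satisfies the smoothness condition with $L=10$. If $n>4$, add constant states. Let $E$ be the largest value of $|V^h-V|$ in this family.

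The continuous cost is

$$
\sigma^2+2\int_0^1(t-\sigma)u_1\,dt+2\lambda\iint_{\tau<t}u_2(t)u_3(\tau)\,d\tau\,dt .
$$

The double integral is bounded in absolute value by

$$
\iint_{\tau<t}u_1(t)(1-u_1(\tau))\,d\tau\,dt=\int_0^1tu_1\,dt-\frac12\Big(\int_0^1u_1\,dt\Big)^2 .
$$

So the cost is at least $(\int u_1\,dt-\sigma)^2$. For $\sigma\in[0,1]$ it follows that $V=0$, attained at $u=(\mathbf 1_{[0,\sigma]},0,0)$.

Choose $q$ and $w$ with $|\delta_q(w)|=\Delta$, and let $\sigma=t_q$. Take $\mathbf u_k=(1,w_k,0)$ for $k\le q$ and $\mathbf u_k=(0,0,w_k)$ for $k>q$. The discrete cost of this control is $\delta_q(\mathbf 1)+\lambda\delta_q(w)$, where $\mathbf 1=(1,\dots,1)$. With the appropriate sign of $\lambda$, we get

$$
E\ge\Delta-\delta_q(\mathbf 1). \tag{39}
$$

For $\lambda=0$, both problems can be solved explicitly:

$$
V(\sigma)=\operatorname{dist}(\sigma,[0,1])^2,\qquad V^h(\sigma)=\sigma^2+2\sum_kh_k\min\{0,\bar c_k-\sigma\}.
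$$

Here $\bar c_k=h_k^{-1}\sum_{i\in\mathcal N_k}b_ic_i$, and $|\bar c_k-t_k|\le\Lambda^2h$ by (7). Consequently,

$$
\delta_q(\mathbf 1)-V^h(t_q)=2\sum_{k\le q}h_k(\bar c_k-t_q)_++2\sum_{k>q}h_k(t_q-\bar c_k)_+\le ch^2,
$$

because only indices with $|t_k-t_q|\le\Lambda^2h$ contribute, and each positive part is at most $\Lambda^2h$. Thus $E\ge\delta_q(\mathbf 1)-ch^2$. Adding (39) gives

$$
2E\ge\Delta-ch^2. \tag{40}
$$

Finally, choose $k$ with $h_k=h$, and take the second difference in $\sigma$ at $\bar c_k$ with increment $h/2$. For the convex function $V$ it is nonnegative. For $V^h$ it is at most $h^2/2-h^2$. Hence $4E\ge h^2/2$. Together with (40), this proves (12). ∎

## 9. Particular schemes

*Proof of Corollary* 2.2. Order the classes by step, and arbitrarily within a step. The matrices $(e_{ij})$ and $(d_{kl})$ are then block diagonal, with entries $O(N^{-1})$ and $O(N^{-2})$, respectively. Consistency holds with $\Lambda$ independent of $N$, and $h\asymp\eta\asymp N^{-1}$.

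Within a block, $d_{kl}+d_{lk}=N^{-2}M_{kl}$. In (19), each completed step therefore contributes $N^{-2}w^{\mathsf T}Mw$, where $w$ is the part of the vector belonging to that step. An incomplete step contributes $O(N^{-2})$. Hence

$$
\Delta=N^{-1}\max_{|w_k|\le1}|w^{\mathsf T}Mw|+O(N^{-2}),
$$

and Theorem 2.1 applies. ∎

If all stages of a step share one control, then $M=0$ is the usual second-order condition $\sum b_ic_i=\frac12$. If the first stage of an explicit method has a control of its own, then $M_{11}=-b_1^2\ne0$. This covers (2), and it also covers the classical fourth-order method with three or four controls per step.

The form (5) also allows neighboring steps to share a control. For the next two schemes we order the classes by time. Then $e_{ij}=O(N^{-1})$ vanishes unless the two stages lie in the same or adjacent steps, consistency holds, and $h\asymp\eta\asymp N^{-1}$.

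For the *trapezoidal rule* with one stage and one control per node, the only nonzero $e_{ij}$ are the first and last diagonal entries. Thus $\Delta=O(N^{-2})$ and $\mathcal E\asymp N^{-2}$.

For the *Hermite–Simpson rule*, that is, the three-stage Lobatto IIIA method, a step with control values $w_1,w_2,w_3$ contributes

$$
\frac{(w_3-w_1)(w_1-2w_2+w_3)}{36N^2}
$$

to $\delta_K(w)$. Let the nodal values alternate between $1$ and $-1$, and take $w_2=w_1$ in each step. Then $\Delta\ge1/(9N)$. Since also $\Delta\le c\eta$, we have $\mathcal E\asymp N^{-1}$.

*Proof of Corollary* 2.3. In this proof $c$ is an absolute constant. Let $P_k$ be the Legendre polynomials on $[0,1]$, normalized by $P_k(1)=1$. Then $|P_k|\le1$ and $\int_0^1P_k^2\,dt=1/(2k+1)$.

The nodes $c_1<\dots<c_s$ are the zeros of $P_s-\kappa P_{s-1}$, where $\kappa=0$ for Gauss and $\kappa=\pm1$ for Radau. If $\ell_j$ are the Lagrange polynomials, then $a_{ij}=\int_0^{c_i}\ell_j\,dt$ and $b_j=\int_0^1\ell_j\,dt$.

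We first take $N=1$, so that $h_i=b_i$. The following facts are classical; see [6].

- The quadrature rule is exact up to degree $2s-2$, and up to degree $2s-1$ if $\kappa=0$.
- The weights satisfy $0<b_i\le c/s$.
- The Markov–Stieltjes inequalities $t_{i-1}\le c_i\le t_i$ hold.

In particular, consistency holds with $\Lambda=1$, and $h\asymp1/s$.

*The matrix $M$.* This computation is a case of the $W$-transformation [12, sect. IV.5]. By exactness, $\ell_j=b_j\sum_{k<s}(2k+1)P_k(c_j)P_k$. Integration gives, with $P_{-1}=0$,

$$
\frac{a_{ij}}{b_j}=\frac12+\frac12\sum_{k=0}^{s-1}P_k(c_j)\big(P_{k+1}(c_i)-P_{k-1}(c_i)\big).
$$

When the same expression with $i$ and $j$ interchanged is added, the sum telescopes. We find that

$$
d_{ij}+d_{ji}=M_{ij}=\kappa\,b_ib_jP_{s-1}(c_i)P_{s-1}(c_j). \tag{41}
$$

*Upper bounds.* Given $w\in[-1,1]^s$, let $Q$ be the polynomial of degree at most $s$ with $Q(0)=0$ and $Q'(c_i)=w_i$. Let $\bar w$ be the step function equal to $w_i$ on $I_i$. By exactness, $\|Q'\|_{L^2}=\|\bar w\|_{L^2}\le1$. With $S_i=\sum_{j\le i}b_jw_j$, put

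$$
E_i=\sum_je_{ij}w_j=Q(c_i)-S_i+\tfrac12b_iw_i=\int_0^{c_i}(Q'-\bar w)\,dt+O(1/s). \tag{42}
$$

Let $g$ have bounded variation, and let $\hat g_k$ be the cosine coefficients of $g((1+\cos\vartheta)/2)$. The Fejér mean $\sum_{k<s}(1-k/s)\hat g_k\cos k\vartheta$ defines a polynomial $g_s(t)$ of degree less than $s$. Since the Fejér kernel is nonnegative, $\operatorname{Var}g_s\le\operatorname{Var}g$. By exactness,

$$
\Big|\int_0^1(Q'-\bar w)g_s\,dt\Big|=\Big|\sum_iw_i\int_{I_i}\big(g_s(c_i)-g_s(t)\big)dt\Big|\le h\operatorname{Var}g .
$$

Estimating $g-g_s$ by Parseval's identity, we obtain

$$
\Big|\int_0^1(Q'-\bar w)g\,dt\Big|\le c\Big(\sum_{k\ge1}\min\{1,k^2/s^2\}\,\hat g_k^2\Big)^{1/2}+\frac cs\operatorname{Var}g. \tag{43}
$$

We use (43) twice. First, take $g=\mathbf 1_{[0,c_i]}$, for which $|\hat g_k|\le c/k$. Second, take $g(t)=\int_t^1\zeta\,d\tau$, where $\zeta=\operatorname{sign}E_i$ on $I_i$. This function is 1-Lipschitz, so $\sum k^2\hat g_k^2\le c$, and it differs almost everywhere by at most $h$ from $\sum_ib_i(\operatorname{sign}E_i)\mathbf 1_{[0,c_i]}$. With (42), the two choices give

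$$
\max_i|E_i|\le c/\sqrt s,\qquad\sum_ib_i|E_i|\le c/s. \tag{44}
$$

Since $w$ is arbitrary, the first bound implies $\sum_j|e_{ij}|\le c/\sqrt s$. By (41) and the Schwarz inequality,

$$
\sum_i|d_{ij}|\le\sum_i|d_{ji}|+\frac{b_j}{\sqrt{2s-1}}\le\frac{cb_j}{\sqrt s}.
$$

Hence $\eta\le c/\sqrt s$. The second bound in (44) gives $|\delta_q(w)|=2|\sum_{i\le q}b_iw_iE_i|\le c/s$.

For general $N$, the matrices are block diagonal, with $e_{ij}$ scaled by $N^{-1}$ and $d_{ij}$ by $N^{-2}$. Completed steps contribute nothing to (19) when $\kappa=0$. Therefore

$$
h\asymp\frac1{Ns},\qquad\eta^2\le\frac c{N^2s},\qquad\Delta\le\frac c{N^2s}+\frac{c|\kappa|}{Ns}. \tag{45}
$$

*Lower bounds.* Take $Q'(t)=T_{s-1}(2t-1)$, where $T_{s-1}$ is the Chebyshev polynomial. Then $|w_i|\le1$ and $|Q|\le c/s$.

Let $\gamma=\int_0^1Q'P_{s-1}\,dt$. The number $(2s-1)\gamma$ is the ratio of the leading coefficients of $Q'$ and $P_{s-1}$. For $k=s-1\ge1$ this ratio is $2^{2k-1}/\binom{2k}k\ge\sqrt k/2$, and for $s=1$ it is $1$. Hence $\gamma^2\ge1/(cs)$.

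By (41), $w^{\mathsf T}Mw=\kappa\gamma^2$. In the Radau case, using this $w$ in every step gives $\Delta\ge\gamma^2/N\ge1/(cNs)$.

In the Gauss case, let $N=1$ again. The coefficient of $P_s$ in $Q$ is $\gamma/2$. Thus $t(Q^2)'-\frac12s\gamma^2P_s^2$ has degree at most $2s-1$. Since $P_s$ vanishes at the nodes,

$$
\sum_i2b_ic_iw_iQ(c_i)=\int_0^1t(Q^2)'\,dt-\frac{s\gamma^2}{2(2s+1)}\le\frac c{s^2}-\frac{\gamma^2}6 .
$$

By (42), $|S_i|\le\min\{|E_i|,|E_{i+1}|\}+c/s$ for $i<s$. Also, $c_{i+1}-c_i\le b_i+b_{i+1}$. Summation by parts and (44) give

$$
\sum_ic_i(S_i^2-S_{i-1}^2)\ge-\sum_{i<s}(c_{i+1}-c_i)S_i^2\ge-cs^{-3/2}.
$$

Now $\delta_i(w)-\delta_{i-1}(w)=2b_iw_iQ(c_i)-(S_i^2-S_{i-1}^2)$, where $\delta_0=S_0=0$. One more summation by parts shows that

$$
-2\Delta\le\sum_ic_i\big(\delta_i(w)-\delta_{i-1}(w)\big)\le-\frac{\gamma^2}6+cs^{-3/2}.
$$

Thus $\Delta\ge1/(cs)$ when $s$ exceeds an absolute constant. For the remaining values of $s$, we have $h^2\ge1/(cs)$. Applying this to the first of $N$ steps gives $\Delta+h^2\ge1/(cN^2s)$.

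These lower bounds, together with (45) and Theorem 2.1, prove the corollary. ∎

## 10. Continuous extensions

A discrete control has a natural extension to continuous time: each value $\mathbf u_k$ is held for a time equal to its weight $h_k$. The endpoint of this extension is known only to within $O(\eta)$ of the discrete endpoint. Nevertheless, for a discrete minimizer, its cost has the full accuracy of Theorem 2.1.

**Theorem 10.1.** *Under the hypotheses of Theorem 2.1(a), every $\mathbf u\in U^K$ satisfies*

$$
0\le C(x^{\mathbf u}(1))-V\le2\big(C(\mathbf z(\mathbf u))-V^h\big)+c(\Delta+\eta^2).
$$

*Proof.* Put $z=\mathbf z(\mathbf u)$, and choose $p$ and $w$ as in section 8. Apply (37) with $z'=x^w(1)$ and with $z'=x^{\mathbf u}(1)$, and add the results. By (29),

$$
C(x^w(1))+C(x^{\mathbf u}(1))\le2C(z)+c\epsilon^2 .
$$

Now use $C(x^w(1))\ge V$ and $V\ge V^h-c\epsilon^2$. ∎

Lemmas 6.1 and 7.1 treat one direction $p$ at a time. They can be combined into a statement about endpoints. Let $R$ be the closure of the set of endpoints $x^u(1)$ of admissible controls, and let $R^h=\{\mathbf z(\mathbf u):\mathbf u\in U^K\}$.

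**Theorem 10.2.** *Under the hypotheses of Theorem 2.1(a), every point of $R^h$ lies within $c(\Delta+\eta^2)$ of $R$. If $f(x,U)$ is convex for each $x$, then every point of $R$ also lies within $c(\Delta+\eta^2)$ of $R^h$.*

*Proof.* We use a theorem of Stromquist and Woodall [18]: given $q$ nonatomic probability measures on $[0,1]$ and $\lambda\in[0,1]$, some union of at most $q$ intervals has measure $\lambda$ for each of them.

Let $g_0,\dots,g_n:[0,1]\to\mathbf R^n$ be integrable, and let $\lambda_0,\dots,\lambda_n$ be convex weights. Apply the theorem to the normalized positive and negative parts of the components of $g_1-g_0$, and then bring in $g_2,\dots,g_n$ one at a time in the same way. This gives a partition of $[0,1]$ into at most $4n^2+1$ intervals $J$, with labels $j(J)$, such that

$$
\sum_J\int_Jg_{j(J)}\,dt=\sum_j\lambda_j\int_0^1g_j\,dt. \tag{46}
$$

*First assertion.* Let $z=\mathbf z(\mathbf u)$, and take $\mathbf u$ as the reference control in section 5. By Lemma 6.1, the separation theorem, and Carathéodory's theorem, there are convex weights $\lambda_j$ and step controls $v^0,\dots,v^n$, each $c\epsilon$-close to $\mathbf u$, such that

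$$
z=\sum_j\lambda_jx^{v^j}(1)+O(\epsilon^2).
$$

For a control $v$ that is $c\epsilon$-close to the reference, let $\alpha_v$ and $\Gamma_v$ belong to the variation $(0,v)$, and put $g_v=\Psi\dot\alpha_v+\dot\Gamma_v\alpha_v$. By (25),

$$
x^v(1)=x(1)+\int_0^1g_v\,dt+O(\epsilon^2).
$$

Apply (46) to the functions $g_{v^j}$, and let $w=v^{j(J)}$ on $J$. The number of intervals is bounded, so $w$ is $c\epsilon$-close to the reference. On an interval $J$ with label $j$, the difference $\alpha_w-\alpha_{v^j}$ is a constant of size $O(\epsilon)$, while $\int_J\dot\Gamma_{v^j}\,dt=O(\epsilon)$. Hence

$$
\int_J(g_w-g_{v^j})\,dt=O(\epsilon^2). \tag{47}
$$

Summation over $J$ gives $x^w(1)=z+O(\epsilon^2)$.

*Second assertion.* It suffices to consider $z=x^u(1)$ for a step control $u$, which we take as the reference. By Lemma 7.1, as above,

$$
z=\sum_j\lambda_j\mathbf z(\mathbf v^j)+O(\epsilon^2),
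$$

with each $\mathbf v^j\in U^K$ being $c\epsilon$-close to $u$. For any $\mathbf v$ that is $c\epsilon$-close to $u$, Lemmas 4.2 and 5.1 and the bound (20) give

$$
\mathbf z(\mathbf v)=x(1)+\sum_k\mathbf g_k(\mathbf v)+O(\epsilon^2),
$$

where

$$
\mathbf g_k(\mathbf v)=\int_{I_k}g_{\mathbf v}\,dt+\sum_ld_{kl}\,X(t_k,\mathbf v_k)*X(t_l,\mathbf v_l).
$$

Moreover,

$$
\mathbf g_k(\mathbf v)=h_k\Psi(t_k)f(x(t_k),\mathbf v_k)-\int_{I_k}\Psi f(x,u)\,dt+O(h_k\epsilon). \tag{48}
$$

Apply (46) to the step functions equal to $\mathbf g_k(\mathbf v^j)/h_k$ on $I_k$. Let $\pi_{kj}$ be the fraction of $I_k$ that receives the label $j$. If $I_k$ lies within one interval of the partition, with label $j$, put $\mathbf w_k=\mathbf v_k^j$. In each of the remaining cells, of which there are at most $4n^2$, use convexity to choose $\mathbf w_k\in U$ with

$$
f(x(t_k),\mathbf w_k)=\sum_j\pi_{kj}f(x(t_k),\mathbf v_k^j).
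$$

Then $\mathbf w$ is $c\epsilon$-close to $u$. In these exceptional cells, (48) gives $\mathbf g_k(\mathbf w)=\sum_j\pi_{kj}\mathbf g_k(\mathbf v^j)+O(\epsilon^2)$.

The other cells form a bounded number of runs of consecutive indices, on each of which $\mathbf w$ agrees with one $\mathbf v^j$. Sum $\mathbf g_k(\mathbf w)-\mathbf g_k(\mathbf v^j)$ over such a run. The integrals contribute $O(\epsilon^2)$, as in (47). In the double sums, only indices $l$ before or after the run remain, and these contribute $O(\Delta)$ by (22). Hence $\mathbf z(\mathbf w)=z+O(\epsilon^2)$. ∎

Thus, when the sets $f(x,U)$ are convex, the estimate (11) holds for every Lipschitz continuous cost $C$, with a constant proportional to its Lipschitz constant. This includes costs that contain an exact penalty for terminal constraints.
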